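# On approximate inference in exponentially deep layered networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study layered Bayesian networks with $N$ binary nodes per layer, generalized linear conditional probabilities and weights of order $1/N$, in which the weights repeat and the depth $L$ is given in binary. For every fixed $\delta>0$ and every $L\le\exp(N^{1-\delta})$, we show that the output layer can be sampled to any accuracy in total variation in polynomial time. No stability, symmetry or mixing condition is needed. The exponent of the polynomial is $O(1/(\delta\ln(1/\delta)))$, and under the randomized exponential time hypothesis this is optimal up to a constant factor. At infinite depth the algorithm takes quasi-polynomial time, and the same hypothesis rules out polynomial time.

## 1 Introduction

Layered networks with small weights are among the few densely connected graphical models for which approximate inference comes with guarantees. Kearns and Saul (1998, 1999) obtained such guarantees from the concentration of the weighted sum entering each node, and Ng and Jordan (2000) sharpened them for two layers. Nguyen and Jordan (2004) propagated concentrated expectations through many layers and corrected them with an expansion of order $k$, obtaining error $O((\ln N/N)^{(k+1)/2})$ for binary nodes.

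These bounds hold at fixed depth, and the restriction is real. The map that propagates the means may be chaotic, or may have several attractors between which the network makes rare transitions. The expectations then do not concentrate around any single trajectory. Forward simulation still works, but its cost is proportional to the depth. This matters most when the weights repeat, as in an unrolled recurrent stochastic network or the infinite belief networks of Hinton et al. (2006). There the depth at which the marginals settle can be exponential in $N$.

Existing methods for this regime need more structure. Gast et al. (2018) expand steady-state expectations when the mean-field map has a unique, exponentially stable attractor. Ying (2026) treats heterogeneous populations, also under stability conditions. Large deviation theory handles several attractors, but gives asymptotics on the exponential scale for a fixed limiting system (Yasodharan and Sundaresan, 2019). The closest algorithmic result is that of Koehler et al. (2022), who sample approximately low-rank Ising models at all temperatures. They rely on an explicit density, and no such density is available for a network with asymmetric weights.

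In this paper we determine the cost of inference at exponential depth. Let the weights be bounded by $\tau/N$, for any constant $\tau$, and repeat with period $P$. For $L\le\exp(N^{1-\delta})$ we sample the whole of layer $L$, within total variation distance $\epsilon$, in time
$$(P/\epsilon)^{O(1)}\,N^{O(1/(\delta\ln(1/\delta)))}.$$
This is exponentially faster than simulation. For arbitrary $L\le\infty$, the exponent of $N$ is $O(\ln N)$ in general and constant for approximately low-rank weights. We also prove that the exponent $1/(\delta\ln(1/\delta))$ is necessary, even for finding the sign of one expectation.

The idea is that expectations concentrate near a short *list* of vectors, even after conditioning on a rare event. This lets us replace the network by a small Markov chain. We can estimate that chain only to inverse polynomial accuracy, so we also prove that such errors do not accumulate over time.

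Section 2 constructs the list, and Section 3 extends it to conditioned trajectories. Section 4 gives the algorithm, Section 5 proves the lower bound, and Section 6 concludes.

## 2 Generalized linear layers

For $g\in\mathbb R^N$, let $\pi_g(x)=\prod_i e^{g_ix_i}/(2\cosh g_i)$ be the product law on $\{-1,1\}^N$ with mean $\tanh g$. The input layer $X_0$ has a given law of this form. The remaining layers satisfy
$$\Pr(X_{t+1}=y\mid X_t=x)=K_t(x,y):=\pi_{h_t(\Theta_tx)}(y),$$
where $h_t$ applies a $C^2$ function $h_{t,i}$ to coordinate $i$. We assume that $(\Theta_t,h_t)$ depends only on $t$ modulo $P$, and that
$$|(\Theta_t)_{ij}|\le\tau/N,\qquad |h_{t,i}|,\ |h'_{t,i}|,\ |h''_{t,i}|\le\beta. \tag{1}$$
Only the values of $h_{t,i}$ on the attainable range matter. So (1) covers logistic and probit nodes with bounded biases, and noisy-OR nodes with leak probabilities bounded away from $0$ and $1$.

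Write $\eta_t=\Theta_tX_t$ and $D_t(\eta)=\mathrm{diag}(h'_{t,i}(\eta_i))$. The norm $|\cdot|$ is Euclidean, and (1) gives $\|\Theta_t\|_F\le\tau$. We take $N\ge2$. Constants $C$ depend only on $\tau,\beta$ and may change from line to line. Running times count real arithmetic operations, random draws, and evaluations of $h_{t,i}$, $h'_{t,i}$ and elementary functions.

**Lemma 1** *Let $\|\Gamma\|_F\le C$ and $0<\omega\le1/4$. One can list $\exp(C\omega^{-2}\ln(1/\omega))$ vectors such that, whenever $|y-\hat y|\le Ce$, some listed $z$ satisfies $|\Gamma y-(\Gamma\hat y+ez)|\le\omega e$.*

**Proof:** Discarding the singular values of $\Gamma$ below a small multiple of $\omega$ changes $\Gamma(y-\hat y)/e$ by at most $\omega/2$. What remains lies in a ball of radius $C$ and dimension $d\le C\omega^{-2}$. Cover it by a grid of spacing $\omega/\sqrt d$. ■

We call the passage to $\Gamma\hat y+ez$ an *update of accuracy $\omega$*. If we run through all choices of $z$ in a sequence of updates, we get a list in which some member made the right choice every time. This covering argument is familiar from dimension bounds for attractors (Douady and Oesterlé, 1980).

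Let $r=\lceil\log_2N\rceil$, and let $\ell$ be the least multiple of $P$ with $\ell\ge r+2$.

**Lemma 2** *One can construct a list $\mathcal A$ of at most $N^C$ vectors such that, from any initial state, $\eta_{\ell-2}$ lies within $4\tau$ of $\mathcal A$ with probability at least $(3/4)^r$.*

**Proof:** Given the past, $\eta_{t+1}-\Theta_{t+1}\tanh h_t(\eta_t)$ has second moment at most $\tau^2$. Its norm is therefore at most $2\tau$ with probability at least $3/4$. Suppose this happens in each of the $r$ steps leading to layer $\ell-2$. Start from the estimate $0$, whose error is at most $\tau\sqrt N$. An update of accuracy $1/4$ turns an error bound $e$ for $\eta_t$ into the bound $e/4+2\tau$ for $\eta_{t+1}$. After $r$ updates the bound is at most $4\tau$. ■

Near a member of $\mathcal A$, the network has a fixed chance of forgetting its past. We make this explicit with the splitting construction of Nummelin (1978). The laws from which the network restarts have the form
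$$V(y)\propto\pi_g(y)\exp\left(-\tfrac12|B(y-\tanh g)|^2\right), \tag{2}$$
where $B=0$ or $B=\Theta_{\ell-1}^\top D_{\ell-1}(\eta)$ for some $\eta$.

**Lemma 3** *For each $b\in\mathcal A$ there are a law $V_b$ of the form (2) and a coin with success probability $s_b(X_{\ell-2},X_{\ell-1},X_\ell)\le1/2$ such that:*

1. *Given $X_0,\dots,X_{\ell-2}$ and success, $X_\ell$ has law $V_b$.*
2. *For every law of $X_0$, some coin succeeds with probability at least $3\gamma$, where $\gamma=N^{-C}$.*
3. *Each value of $s_b$ can be estimated within $\epsilon$, with probability $1-\epsilon$, in time $(N/\epsilon)^C$.*

**Proof:** Write $\Theta,h,D,K$ for the objects with index $\ell-1$. Put
$$m=\tanh h_{\ell-2}(b),\qquad g=h(\Theta m),\qquad B=\Theta^\top D(\Theta m),\qquad \xi=B(y-\tanh g),$$
and let $\rho(w,y)=K(w,y)/\pi_g(y)$. Taylor expansion of $\ln\cosh$, and then of $h$, gives
$$\ln\rho\ \ge\ (h(\Theta w)-g)\cdot(y-\tanh g)-\tfrac12|h(\Theta w)-g|^2\ \ge\ \xi\cdot(w-m)-C|\Theta(w-m)|^2.$$

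Call $x$ *close* if $|\Theta_{\ell-2}x-b|\le4\tau$. For close $x$, the vector $W\sim K_{\ell-2}(x,\cdot)$ has independent coordinates and mean within $C$ of $m$. Jensen's inequality gives, for a constant $c_0>0$,
$$\zeta(x,y):=E\min\{\rho(W,y),1\}\ge e^{-C|\xi|-C}\ge2c_0e^{-|\xi|^2/4}.$$
Set $s_b=0$ if $x$ is not close, and otherwise set
$$s_b(x,w,y)=\frac{c_0e^{-|\xi|^2/2}\min\{1,1/\rho(w,y)\}}{\zeta(x,y)}\le\tfrac12e^{-|\xi|^2/4}.$$
For close $x$ we have
$$\sum_wK_{\ell-2}(x,w)K(w,y)s_b(x,w,y)=c_0\pi_g(y)e^{-|\xi|^2/2},$$
which proves the first claim. The right side has total mass at least $c_0e^{-\|B\|_F^2/2}$. Lemma 2 and averaging over $b$ then give the second claim. For the third, return $0$ if $e^{-|\xi|^2/4}\le\epsilon$. Otherwise $\zeta\ge2c_0\epsilon$, and we estimate $\zeta$ by sampling $W$. ■

## 3 Concentration after a rare event

Start the network from a law (2), and toss prescribed coins from Lemma 3 at layers $\ell,2\ell,\dots,T=j\ell$. Each coin uses the last three layers of its block. Let $\mu$ be the law of the infinite trajectory given that all $j$ coins fail, and suppose this event has probability at least $e^{-A}$. We want to sample from $\mu$ without paying a factor $e^A$.

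We first need a vector version of an argument of Chatterjee (2007).

**Lemma 4** *Let $\nu\propto e^{H}$ on $\{-1,1\}^N$, where $H(w)=g\cdot w+\Psi(\Gamma w)$, $\|\nabla^2\Psi\|\le C$, and the columns $\Gamma_i$ have norm at most $C/\sqrt N$. Put $\Delta(w)=\Gamma(w-\tanh\nabla H(w))$. Then $\nu\{|\Delta|>C\sqrt{\ln(1/p)}\}\le p$ for $p\le1/2$.*

**Proof:** Let $m_i$ be the conditional mean of $w_i$ given the other coordinates, and let $w^i$ be $w$ with coordinate $i$ set to zero. The mean value theorem gives
$$|m_i-\tanh\partial_iH(w)|\le C/N,\qquad |\Delta(w)-\Delta(w^i)|\le C/\sqrt N.$$
Let $\psi(u)=|u|^{2k-2}u$. Since $w_i-m_i$ is orthogonal to every function of $w^i$,
$$\begin{aligned}E|\Delta|^{2k}&=\sum_iE\,(w_i-m_i)\,\Gamma_i\cdot[\psi(\Delta(w))-\psi(\Delta(w^i))]+\sum_iE\,(m_i-\tanh\partial_iH)\,\Gamma_i\cdot\psi(\Delta)\\&\le Ck\,E(|\Delta|+C/\sqrt N)^{2k-2}+C\,E|\Delta|^{2k-1}.\end{aligned}$$
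Let $a=(E|\Delta|^{2k})^{1/2k}$. If $k\le N$ and $a\ge\sqrt k$, then $(a+C/\sqrt N)^{2k-2}\le Ca^{2k-2}$, and so $a^2\le Ck+Ca$. If $k>N$, use $|\Delta|\le C\sqrt N$. In all cases $a\le C\sqrt k$. Apply Markov's inequality with $k=\lceil\ln(1/p)\rceil$. ■

Fix $p\le1/2$ and set
$$\kappa=\min\left\{1,\sqrt{(A+\ln(N/p))/N}\right\}.$$
This measures how strongly the conditioning can tilt a single node. Our list size $\Lambda$ may be taken to be any of the following:

- **(a)** $N^{C/(\delta\ln(1/\delta))}$, if $\kappa\le N^{-\delta/3}$ for some $0<\delta\le1/2$ and $N\ge N_0(\delta)$.
- **(b)** $N^{C\ln N}$, in all cases.
- **(c)** $N^{C(d,c)}$, if every $\Theta_t$ has at most $d$ singular values above $N^{-c}$, for constants $d$ and $c>0$.

**Lemma 5** *For each $t$ one can construct a uniform mixture $Q_t$ of at most $\Lambda$ product laws such that*
$$\mu\left\{\mu(X_t\mid X_{<t})>\Lambda^2(N/p)^C\,Q_t(X_t)\right\}\le3p.$$

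**Proof:** *Step 1: approximate mean-field equations.* Fix every layer except $X_s$. Without the coins, $X_s$ has conditional law $\nu\propto e^H$, where
$$H(w)=\ln K_{s-1}(X_{s-1},w)+\ln K_s(w,X_{s+1}).$$
For $s=0$ the first term is $\ln V(w)$. At most one coin involves $X_s$, so $\mu(\cdot\mid X_{\ne s})\le2\nu$. Lemma 4 applies, with $\Gamma$ obtained by stacking $\Theta_s$ and $\Theta_{s-1}^\top D_{s-1}(\eta_{s-1})$, or $\Theta_0$ and $B$ when $s=0$.

Define
$$\lambda_s=\Theta_s^\top D_s(\eta_s)\big(X_{s+1}-\tanh h_s(\eta_s)\big),\qquad\eta_{-1}=B(X_0-\tanh g),\qquad h_{-1}(\eta)=g-B^\top\eta.$$
Then $\nabla H(X_s)=h_{s-1}(\eta_{s-1})+\lambda_s$. Let $\sigma=C\sqrt{\ln(N/p)}\ge1$. Except with probability $p/2$, we have $|\Delta|\le\sigma$ at every layer within $C\ln N$ of $t$. Reading off the two halves of $\Delta$, the following equations then hold there, each with error at most $\sigma$:
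$$\eta_s\approx\Theta_s\tanh(h_{s-1}(\eta_{s-1})+\lambda_s), \tag{3}$$
$$\eta_{-1}\approx B\,[\tanh(h_{-1}(\eta_{-1})+\lambda_0)-\tanh g], \tag{4}$$
$$\lambda_s\approx\Theta_s^\top F_s(\eta_s,\lambda_{s+1}), \tag{5}$$
where $F_s(\eta,\lambda)=D_s(\eta)[\tanh(h_s(\eta)+\lambda)-\tanh h_s(\eta)]$.

In the unconditioned network, given $X_s$, each coordinate of $\lambda_s$ is a sum of $N$ independent centered terms of size $C/N$. Conditioning multiplies probabilities by at most $e^A$. By Hoeffding's inequality, $\|\lambda_s\|_\infty\le C\kappa$ on the same layers, except with probability $p/2$.

Let $\mathcal E$ be the event that all these bounds hold, so that $\mu(\mathcal E)\ge1-p$. Coordinatewise, $|\partial_\eta F_s|\le C|\lambda|$ and $|\partial_\lambda F_s|\le C$. Hence on $\mathcal E$, for any estimates $\hat\eta,\hat\lambda$,
$$|F_s(\eta_s,\lambda_{s+1})-F_s(\hat\eta,\hat\lambda)|\le C\big(\kappa|\eta_s-\hat\eta|+|\lambda_{s+1}-\hat\lambda|\big). \tag{6}$$

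*Step 2: listing the solutions.* We keep estimates of $\eta_s$ and $\lambda_s$, with known error bounds $e_s+2\sigma$ and $f_s+2\sigma$. By (3), (5) and (6), correct updates of accuracy $\omega\le1/4$ achieve
$$e_s\leftarrow\omega(e_{s-1}+f_s),\qquad f_s\leftarrow\omega(f_{s+1}+\kappa e_s). \tag{7}$$
Equation (4) similarly gives $e_{-1}\leftarrow\omega(e_{-1}+f_0)$.

Choose integers $1\le q\le k\le\log_2N$ with $\kappa\le2^{1-k}$, and let $u=\lceil k/q\rceil$. Call an update *fine* if $\omega=2^{-q-1}$ and *coarse* if $\omega=1/4$. Suppose that $f_s\le\rho$ and $e_s\le2^k\rho$ for all variables with index in a window $[a,b]$ around $t$. One round consists of two sweeps.

- For $s=a+1,\dots,b$, update $\eta_{\max(s,-1)}$. The first $u$ updates are fine and the rest are coarse. A fine update turns a preceding bound $v$ into at most $\max(2^{-q}v,\rho)$, and coarse updates preserve the bound $\rho$. Thus $e_s\le\rho$ on $[a+u,b]$.
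- For $s=b-1,\dots,\max(a+u,0)$, update $\lambda_s$, again with $u$ fine updates first. Let $\rho'=2^{-k}\rho$. Since $\kappa e_s\le2\rho'$, a fine update turns a preceding bound $v$ into at most $\max(2^{-q}v,\rho')$, and coarse updates preserve $\rho'$.

The hypothesis now holds on $[a+u,b-u]$ with $\rho'$ in place of $\rho$.

Begin with zero estimates and $\rho=C\sqrt N$. After $J=O((\ln N)/k)$ rounds, started on the window of radius $Ju+1=O(\ln N)$ about $t$, we have $e_{t-1},f_t\le1$. This gives a list of vectors $\hat g=h_{t-1}(\hat\eta_{t-1})+\hat\lambda_t$ that does not depend on the trajectory. On $\mathcal E$, one of them is within $C\sigma$ of $\nabla H(X_t)$.

We used $O(J^2u)$ coarse updates and $2Ju$ fine ones. The logarithm of the list size is therefore at most
$$C\,(J^2u+Ju\,q4^q)\le C\ln N\,(J/q+4^q).$$
For (a), take $k=\lfloor(\delta/3)\log_2N\rfloor$ and $q=\lceil\frac14\log_2(1/\delta)\rceil$. For (b), take $k=q=1$. In case (c), the proof of Lemma 1 gives accuracy $\omega=CN^{-c}$ with polynomially many choices. Updating all variables simultaneously then multiplies the largest bound in (7) by $2\omega$ and shortens the window by one at each end. So a constant number of updates suffices.

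*Step 3: domination.* Let $Q_t$ be the uniform mixture of the laws $\pi_{\hat g}$. Fix $X_{\ne t}$ and a listed $\hat g$, and put $m=\tanh\hat g$. Let $W_{\hat g}$ be the set of $w$ with $|\Delta(w)|\le\sigma$ and $|\nabla H(w)-\hat g|\le C\sigma$, and suppose it is nonempty. Its members satisfy $|\Gamma(w-m)|\le C\sigma$. Consequently $v=\nabla H(m)-\hat g$ has norm at most $C\sigma$.

Expanding $H$ about $m$ gives, for all $w$,
$$\nu(w)=Z^{-1}\pi_{\hat g}(w)\exp\big(v\cdot(w-m)+O(|\Gamma(w-m)|^2)\big).$$
Jensen's inequality shows that $Z\ge e^{-C}$. Therefore
$$\sum_{w\in W_{\hat g}}\frac{\nu(w)^2}{\pi_{\hat g}(w)}\le e^{C\sigma^2}E_{\pi_{\hat g}}e^{2v\cdot(w-m)}\le e^{C\sigma^2+2|v|^2}\le(N/p)^C.$$
Summing over the list and using $Q_t\ge\pi_{\hat g}/\Lambda$, we get
$$E_\mu\left[\mathbf 1_{\mathcal E}\,\mu(X_t\mid X_{\ne t})/Q_t(X_t)\right]\le\Lambda^2(N/p)^C.$$
Also $E_\mu[\mu(X_t\mid X_{<t})/\mu(X_t\mid X_{\ne t})]=1$. Two applications of Markov's inequality finish the proof. ■

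We now draw a pool of states for each layer and sum over all paths through the pools, as in Neal et al. (2004) and Aitchison (2019).

**Proposition 6** *The law of $(X_0,\dots,X_T)$ under $\mu$ can be sampled within total variation distance $\epsilon$ in time $(N(T+1)\Lambda/\epsilon)^C$, where $\Lambda$ corresponds to $p=\epsilon/(20(T+1))$.*

**Proof:** Draw $M$ independent points from each $Q_t$. Give each of the $M^{T+1}$ paths $x$ the weight $\mu(x)/\prod_tQ_t(x_t)$, and select a path with probability proportional to its weight. Let $\hat\mu(E)$ be the total weight of the paths in an event $E$, divided by $M^{T+1}$, and let $\hat Z$ be the total mass of $\hat\mu$. Since $\hat\mu$ is unbiased, the law of the selected path is within $E|\hat Z-1|$ of $\mu$.

Let $U=\Lambda^2(N/p)^C$, and let $G$ be the event that $\mu(x_t\mid x_{<t})\le UQ_t(x_t)$ for all $t\le T$. Lemma 5 gives $\mu(G^c)\le3p(T+1)$. For every set $S$ of layers, the chain rule gives
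$$\mu(X_S=x_S,\,G)\le U^{|S|}\prod_{t\in S}Q_t(x_t).$$
Two paths that use the same pool indices exactly on $S$ contribute a covariance of at most
$$\sum_{x_S}\frac{\mu(X_S=x_S,\,G)^2}{\prod_{t\in S}Q_t(x_t)}\le U^{|S|}.$$
They contribute nothing if $S$ is empty. Such pairs form a fraction at most $M^{-|S|}$ of all pairs, so
$$\mathrm{Var}\,\hat\mu(G)\le(1+U/M)^{T+1}-1.$$
With $M=\lceil CU(T+1)/\epsilon^2\rceil$, we obtain $E|\hat Z-1|\le2\mu(G^c)+(\mathrm{Var}\,\hat\mu(G))^{1/2}\le\epsilon/2$.

Up to normalization, a weight is a product of factors that each involve at most three consecutive layers. Dynamic programming therefore selects the path using $O((T+1)M^3)$ evaluations of these factors. The factors $1-s_b$ lie in $[1/2,1]$. By Lemma 3 we can estimate all of them to relative error $\epsilon/(C(T+1))$, with total failure probability $\epsilon/4$. This adds at most $\epsilon/2$ to the error. ■

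## 4 Approximate inference at any depth

### 4.1 Errors that do not accumulate

O'Cinneide (1993) showed that small relative errors in a stochastic matrix have a small effect on its stationary law; see also Thiede et al. (2015). We need a bound at every finite time, including for chains that are nearly periodic. In this subsection the constants are absolute.

**Lemma 7** *In a Markov chain with $R\ge2$ states, let $T$ be the return time to the initial state. For complex $z$ with $|z|<1$, and with $z^\infty=0$,*
$$E|1-z^T|\le CR^5\,|1-Ez^T|.$$

**Proof:** Write $z=\rho e^{\mathrm i\theta}$, and kill the chain with probability $1-\rho$ at each step. Let $\zeta=e^{\mathrm i\theta T}$ if it returns alive, and $\zeta=0$ otherwise. Since $E(\zeta\mid T)=z^T$, it suffices to bound $E|1-\zeta|$ in terms of $d=|1-E\zeta|$.

Let $\phi(n)\in(-\pi,\pi]$ be the argument of $e^{\mathrm i\theta n}$, and put $a=R^{-2}$. Let $E_0$ be the event that $\zeta=0$ or $|\phi(T)|\ge a/4$. From $|1-\zeta|^2\le2\,\mathrm{Re}(1-\zeta)$ we get $\Pr(E_0)\le CR^4d$.

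A *loop* is a segment between two visits to the same state. Call the excursion *good* if $\zeta\ne0$ and every loop in it, including the whole excursion, has $|\phi(\text{length})|<a$.

Fix a state $j$ other than the initial one. Let $S$ be the first visit to $j$ during the living excursion, and let $S'$ be the first later such visit with $|\phi(S'-S)|\ge a/2$. If some loop at $j$ violates goodness, then $S'$ exists. Put $v=\Pr(E_0\mid S)$. By the strong Markov property, the continuations after $S$ and after $S'$ have the same law. A continuation that would avoid $E_0$ when attached at $S$ produces $E_0$ when attached at $S'$. Thus $v\ge(1-v)\Pr(S'\text{ exists}\mid S)$, which implies $\Pr(S'\text{ exists}\mid S)\le2v$. Summing over $j$ gives $\Pr(\text{not good})\le CR^5d$.

Next suppose that $m,n\le R$ and $|\phi(m)|,|\phi(n)|\le1/R$. Then $n\phi(m)$ and $m\phi(n)$ are congruent modulo $2\pi$ and at most $1$ in modulus, so they are equal. Hence there is a fixed $\theta'$ with $\phi(n)=n\theta'$ for all such $n$.

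We claim that every loop of a good excursion has $\phi(\text{length})=\theta'\cdot\text{length}$, and argue by induction on the length. A loop that revisits its base splits into two shorter loops, whose phases add because $2a<\pi$. Any other loop decomposes, at last visits, into a simple cycle of length $n\le R$ and at most $R-1$ shorter loops. Then $|\phi(n)|\le Ra=1/R$, so $\phi(n)=n\theta'$. The phases again add, because their moduli sum to at most $2/R$.

On good excursions, therefore, $\mathrm{Im}\,\zeta$ has a fixed sign and $|1-\zeta|\le2|\mathrm{Im}\,\zeta|$. It follows that $E|1-\zeta|\le2d+4\Pr(\text{not good})$. ■

**Proposition 8** *Let $F,\tilde F$ be $R\times R$ stochastic matrices with $|\tilde F_{ij}-F_{ij}|\le\alpha F_{ij}$, where $\alpha\le1/2$. For every state $x$, set of states $E$ and time $n$,*
$$|\tilde F^n(x,E)-F^n(x,E)|\le CR^7\alpha.$$

**Proof:** Let $F_s=F+s(\tilde F-F)$ for $0\le s\le1$, so that $|\tilde F-F|\le2\alpha F_s$ entrywise. For $|z|=\rho<1$, put $G=(I-zF_s)^{-1}$ and $v=G\mathbf 1_E$. The rows of $\tilde F-F$ sum to zero, so
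$$\partial_sv(x)=\sum_iG(x,i)\sum_j(\tilde F-F)_{ij}\,(zv(j)-v(i)).$$
Let $T_i$ be the return time to $i$ under $F_s$. Splitting the series for $zv(j)$ at the first visit to $i$ gives
$$|zv(j)-v(i)|\le\frac{2}{1-\rho}\,E_i\big[\,|1-z^{T_i}|\ \big|\ \text{the first step is to }j\big].$$
Also $|G(x,i)|\le|G(i,i)|=|1-E_iz^{T_i}|^{-1}$. By Lemma 7 and integration over $s$, the function
$$f(z)=\sum_nz^n(\tilde F^n-F^n)(x,E)$$
is bounded by $CR^6\alpha/(1-\rho)$ on the circle $|z|=\rho$.

Spijker (1991) proved that a quotient of polynomials of degree at most $m$, with no pole on a circle, satisfies $\oint|f'|\,|dz|\le2\pi m\max|f|$ on that circle. Here $m=2R$. As in the proof of the Kreiss matrix theorem, Cauchy's formula for $f'$ bounds the $n$th coefficient of $f$ by $2R\max|f|/(n\rho^n)$. Take $\rho=n/(n+1)$. ■

### 4.2 Algorithm stage 1: Building a small chain

We have $K_t(x,y)\ge e^{-2\beta N}2^{-N}$, so any two copies of the network can be coupled at each layer with probability $e^{-2\beta N}$. In particular the law of $X_{mP}$ converges, and this limit is what we mean by $L=\infty$. By subtracting multiples of $P$ we may assume that $L\le P+e^{2\beta N}\ln(10/\epsilon)$, at a cost of $\epsilon/10$ in total variation. Set
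$$A=\ln(40L/\epsilon),\qquad R=(|\mathcal A|+1)(\lceil A/\gamma\rceil+1),\qquad\alpha=\epsilon/(CR^7).$$

Let $V_*$ be the input law. For each $a\in\mathcal A\cup\{*\}$, we choose coins $b(a,0),b(a,1),\dots$ in turn. Let $\mu_{a,j}$ be the law of $X_{j\ell}$ when $X_0\sim V_a$, given that the first $j$ of these coins fail.

Using Proposition 6 and $\ell$ further layers of simulation, estimate the success probability of every coin from $\mu_{a,j}$ to additive error $\alpha\gamma$. Let $b(a,j)$ be the coin with the largest estimate $\hat p_{a,j}$, and let $p_{a,j}$ be its true success probability. Stop at the first $j=j_a$ for which $\prod_{i<j}(1-\hat p_{a,i})\le e^{-A}$, or at $j=\lceil A/\gamma\rceil$ if that comes sooner.

Suppose the estimates made so far are accurate. Lemma 3 then gives $\hat p_{a,j}\ge\gamma$ and $\gamma\le p_{a,j}\le1/2$, so the first stopping condition is the one that applies. Since $\alpha A$ is small, the estimated and true survival probabilities agree within a factor of $2$. Every call to Proposition 6 thus conditions on an event of probability at least $e^{-A}/2$. With $(R/\epsilon)^C$ samples, each of accuracy $\alpha\gamma/4$, all the estimates are accurate except with probability $\epsilon/10$.

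Define a chain $F$ on the labels $(a,j)$ with $0\le j\le j_a$. For $j<j_a$, it moves to $(b(a,j),0)$ with probability $p_{a,j}$ and otherwise to $(a,j+1)$. The labels $(a,j_a)$ are absorbing. Define $\tilde F$ in the same way from the estimates.

### 4.3 Algorithm stage 2: Jumping to the output layer

Let $m=\lfloor L/\ell\rfloor$. Compute $\tilde F^m$ by repeated squaring, and draw a label $(a,j)$ from its row $(*,0)$. If the label is absorbing, return anything. Otherwise sample from $\mu_{a,j}$ to accuracy $\epsilon/10$, and simulate the remaining $L-m\ell$ layers.

**Theorem 9** *For every network satisfying (1), the output of the algorithm is within total variation distance $\epsilon$ of the law of $X_L$. Apart from reading and reducing $L$, the running time is at most $(P/\epsilon)^C$ times:*

- **(a)** $N^{C/(\delta\ln(1/\delta))}$, *if $L\le\exp(N^{1-\delta})$, where $0<\delta\le1/2$ and $N\ge N_0(\delta)$.*
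- **(b)** $N^{C\ln N}$, *for every $L\le\infty$.*
- **(c)** $N^{C(d,c)}$, *for every $L\le\infty$, if each $\Theta_t$ has at most $d$ singular values above $N^{-c}$.*

**Proof:** Fix an accurate outcome of stage 1. Run the true network with initial label $(*,0)$. When the label is $(a,j)$, toss coin $b(a,j)$ at the end of the next block of $\ell$ layers, and change the label according to the result. All blocks have the same kernels, because $P$ divides $\ell$.

By Lemma 3 and induction, given any label history ending in $(a,j)$ before absorption, the current layer has law $\mu_{a,j}$. Hence the labels form exactly the chain $F$.

Each restart leads to absorption before the next restart with probability at most $2e^{-A}$. The total probability of absorption is therefore at most $\epsilon/10$. The matrices $F$ and $\tilde F$ satisfy the hypothesis of Proposition 8, so using $\tilde F$ costs at most another $\epsilon/10$. The errors sum to less than $\epsilon$.

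The running time is $(NPA\Lambda/\epsilon)^C$, and $A\le C(N+\ln(P/\epsilon))$. This proves (b) and (c). For (a), suppose first that $\ln(P/\epsilon)\le N^{1-\delta}$. Then every call has $\kappa\le CN^{-\delta/2}\le N^{-\delta/3}$, so the smaller list applies. Otherwise $P/\epsilon\ge e^{\sqrt N}$, and (a) follows from (b). ■

Averaging $O(\epsilon^{-2})$ outputs estimates any marginal probability of the output layer, on any number of nodes, to additive error $O(\epsilon)$.

## 5 A matching lower bound

The randomized exponential time hypothesis says that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $m$ variables in time $O(2^{cm})$. It implies that, for some $c'>0$ and every large fixed $k$, no such algorithm detects a $k$-clique in a graph with $V$ vertices in time $O(V^{c'k})$ (Impagliazzo et al., 2001; Chen et al., 2006).

**Theorem 10** *Assume this hypothesis. There are constants $\tau,\beta,c>0$ such that the following holds for all sufficiently small $\delta$. For networks satisfying (1) with period $O(\ln N)$ and depth $L\le\exp(N^{1-\delta})$, no bounded-error algorithm distinguishes $EX_{L,1}\ge0.4$ from $EX_{L,1}\le-0.4$ in time $O(N^{c/(\delta\ln(1/\delta))})$. For $L=\infty$, no polynomial-time algorithm does so.*

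The network uses large deviations to guess $k$ vertices. A running score refunds the cost of each guess and adds a small bonus for each pair that passes a test. The rate of a rare event then reveals whether all the tests can be passed at once.

**Proof:** The notation of this proof is local to it. Fix $k\ge3$ and a graph on $\{1,\dots,V\}$, with $V$ large. Implied constants may depend on $k$. Let $K=k(k+1)/2$, and choose a multiple $n$ of $kK$ between $V^{400}$ and $2V^{400}$. Set
$$r=\left\lfloor\frac{\ln n}{100k\ln k}\right\rfloor,\quad\lambda=\frac3{4^r-1},\quad\Delta=n^{-1/5},\quad T=kr+2,\quad T'=T+\lceil2\log_2n\rceil.$$
The period is $T'+2$. Encode vertex $v$ by $s_v=v+2Vv^2\le n^{1/100}$. The sum $s_v+s_w$ determines $v+w$ and $v^2+w^2$, and hence the pair $\{v,w\}$.

Fix an odd nondecreasing $C^2$ function $\chi$ with bounded derivatives, such that $\chi(y)=y$ on $[-\frac12,\frac12]$ and $|\chi(y)|\le\min(|y|,\frac34)$. Fix also a $C^2$ function $0\le\psi\le1$ that equals $1$ on $[-\frac1{10},\frac1{10}]$ and vanishes outside $(-\frac15,\frac15)$.

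*Construction.* Number the layers of a period from $1$. Nodes whose law is not specified are fair coins.

The *guess block* has $n$ nodes, with average $Z_t$. For $j=1,\dots,k$, its nodes are fair in layer $(j-1)r+1$ and have mean $\chi(2Z_{t-1})$ in the next $r-1$ layers. Put $z_j=Z_{jr}$.

*Wire* $j$ has $n/k$ nodes, with sum $nU_{j,t}$. They have mean $k^{-jr}z_j$ in layer $jr+1$, and mean $U_{j,t-1}$ in later layers. Put $u_j=U_{j,kr+1}$. Without noise, $u_j$ would equal $k^{-kr-1}z_j$.

The *score* has $n$ carrier nodes and $n$ bonus nodes, with total sum $nY_t$. Put $Y_0=0$. Let $\lambda_t=\lambda$ for $t\le T$, and $\lambda_t=2^{T-t}\lambda$ for $T<t\le T'$. A score node with *payoff* $\varphi$ takes the value $x$ with probability
$$\frac{e^{\lambda_t(\varphi-x)}}{\cosh\lambda_t}\cdot\frac{1+x\,m_t(\varphi)}2,\qquad m_t(\varphi)=\frac{1-e^{-\lambda_t\varphi}}{\tanh\lambda_t}=\varphi\,(1+O(\lambda_t)). \tag{8}$$
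These two probabilities sum to one, and the mean of the node is $\varphi+O(\lambda)$.

The carriers have payoff $c_t=\chi(Y_{t-1})$ for $t\le T$, and $c_t=\chi(2Y_{t-1})$ afterwards. The bonus nodes have payoff $\chi(z_j)^2/2$ in layer $jr+1$. In layer $T$ they form $K$ equal groups, indexed by $i\le j$, with payoffs
$$\Delta^2\sum_{s\in S_{ij}}\psi\big((u_i+u_j)/\Delta-s\big).$$
Here $S_{ii}=\{2s_v:v\le V\}$, and $S_{ij}=\{s_v+s_w:vw\text{ is an edge}\}$ for $i<j$. All other bonus payoffs are zero. Let $b_t$ be the average bonus payoff in layer $t$.

If all $K$ tests have nonzero payoff, then each $u_i/\Delta$ is within $1/10$ of some $s_{v_i}$, and the vertices $v_i$ form a clique. Thus $b_T\le\vartheta\Delta^2$, where $\vartheta=1$ if there is a $k$-clique and $\vartheta=1-1/K$ if there is none. We also include an independent *reference copy* of all these blocks. Its test payoffs are the constant $\vartheta\Delta^2$, with $\vartheta=1-1/(2K)$.

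Let the *tilted law* give each score node the mean $m_t(\varphi)$. Given the guesses and wires of one copy, (8) shows that the true law of its score has density
$$Q\exp\Big(n\sum_{t\le T'}\lambda_t(c_t+b_t-Y_t)\Big) \tag{9}$$
relative to the tilted law, where $Q=\prod_t(\cosh\lambda_t)^{-2n}\ge e^{-n\lambda^2T'}$.

*Upper estimate.* Except with probability $\exp(-\Omega(n/\ln^2n))=o(Q)$, every $Y_t$ is within $1/(10T')$ of its true conditional mean. In that case $Y_t>-1/4$ for $t\le T$, and a later score that falls below $-1/4$ stays there. So in bounding $\Pr(Y_{T'}\ge0)$, we may restrict to paths with all $Y_t\ge-1/4$.

On these paths $c_1=0$ and $\lambda_tc_t\le\lambda_{t-1}Y_{t-1}$ for $t\ge2$. When $Y_{T'}\ge0$, the density (9) is therefore at most $Q\exp(n\lambda\sum_tb_t)$.

Hoeffding's lemma, applied along the guess block, gives $E\cosh(\theta z_j)\le e^{\theta^2/(2n\lambda)}$. Averaging over a Gaussian $\theta$ of variance $(n-1)\lambda$, and using $|z_j|\le1$, gives $Ee^{n\lambda z_j^2/2}\le\sqrt{en}$. The $z_j$ are independent, so
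$$\Pr(Y_{T'}\ge0)\le Q\exp\big(n\lambda\Delta^2\vartheta+O(\ln n)\big). \tag{10}$$

*Lower estimate.* Suppose $v_1,\dots,v_k$ is a clique. Put $\zeta_j=k^{kr+1}\Delta s_{v_j}$, which is at most $a:=kn^{-0.18}$. For the reference copy, put $\zeta_j=0$ instead.

By the usual binomial estimate, the average of $n'$ independent signs of mean $m$ equals an attainable value $y$ with probability at least
$$\frac1{n'+1}\exp\left(-\frac{n'(y-m)^2}{2(1-\max(y^2,m^2))}\right).$$
Under the tilted law, we prescribe the sum of every block and test group in every layer. Each sum is given the attainable value nearest its conditional mean, which costs a factor $\exp(-O(\ln^2n))$ in total. There are two exceptions.

First, guess $j$ follows a rounding of the path $y_s=2y_{s-1}+2^{r-s}\lambda\zeta_j$, for $1\le s\le r$, with $y_0=0$. This path ends at $\zeta_j$, and the squares of the added terms sum to $\lambda\zeta_j^2$. The extra cost is $\exp(-n\lambda\zeta_j^2/2-O(na^4))$, and the bonus in (9) cancels its main term. We then have $u_j=k^{-kr-1}\zeta_j+O(1/n)$, so $b_T=\vartheta\Delta^2$. Also $Y_t=O(a^2)$ for $t<T$.

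Second, the carriers in layer $T$ are prescribed so that $Y_T=100/n$. This is a deviation of $O(a^2)$ and costs $\exp(-O(na^4))$.

For $t>T$ we now have
$$\min(1.9\,Y_{t-1},\,0.4)\le Y_t\le O(2^{t-T}/n),$$
so $Y_{T'}\ge0.4$. In (9), the terms $c_t-Y_t$ with $t\le T$ telescope to $-Y_T$. For $t>T$ we have $c_t\ge0$ and $n\lambda_tY_t=O(1)$. Hence
$$\Pr(Y_{T'}\ge0.4)\ge Q\exp\big(n\lambda\Delta^2\vartheta-O(n^{0.28})\big). \tag{11}$$

Call the copy with the larger $\vartheta$ the *winner*. Let $p$ be its probability in (11), and let $p'$ be the other copy's probability in (10). Since $n\lambda\Delta^2\ge n^{0.59}$, we have $p\ge Q$ and $p'/p\to0$.

*Recording the winner.* In layer $T'+1$, give each copy $n$ detector nodes. Their mean is a fixed nondecreasing $C^2$ function of $Y_{T'}$, equal to $0$ for $Y_{T'}\le0$ and to $1/2$ for $Y_{T'}\ge0.4$. Let $S$ and $S'$ be their averages in the original and reference copies.

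Finally, add $n$ memory nodes to every layer, with average $M_t$. Their mean is $\chi(2M_{t-1}+8(S-S'))$ in the last layer of a period, and $\chi(2M_{t-1})$ elsewhere. Only these nodes connect successive periods. Let node $1$ be one of them.

The network has $N=11n$ nodes per layer and weights at most $88/N$. Every node's mean is a function of one weighted sum, is bounded away from $\pm1$, and has two absolutely bounded derivatives. So (1) holds with absolute constants. The response functions can be evaluated in polynomial time, with an exponent independent of $k$.

Consider the last $\lceil10/p\rceil$ periods. With probability at least $1-e^{-10}-o(1)$, the following all hold:

- The winner ends at least one period with a score of at least $0.4$.
- The other copy ends every period with a negative score.
- Every detector and memory average is within $1/100$ of its conditional mean.

The winner's success sets $|M_t|\ge0.49$, with positive sign exactly when the graph has a $k$-clique. The later layers preserve this. Thus $EX_{L,1}\ge0.4$ if there is a clique and $EX_{L,1}\le-0.4$ otherwise. This holds whenever $L$ consists of at least $\lceil10/Q\rceil$ whole periods, and also for $L=\infty$.

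Since $\ln(1/Q)=O(n\lambda^2\ln n)$, such a depth exists below $\exp(N^{1-\delta})$ provided $\delta\le1/(50k\ln k)$. Given $\delta$, take the largest such $k$, which is $\Theta(1/(\delta\ln(1/\delta)))$. As $N=O(V^{400})$, an algorithm with exponent a sufficiently small multiple of $k$ would contradict the clique lower bound. For $L=\infty$, every $k$ is allowed. ■

## 6 Conclusions

In a deep network with weights of order $1/N$, concentration around one trajectory gives way to concentration around a short list. This suffices for polynomial-time inference up to depth $\exp(N^{1-\delta})$. Under the randomized exponential time hypothesis, the best possible exponent is of order $1/(\delta\ln(1/\delta))$, and the infinite-depth problem needs more than polynomial time, although quasi-polynomial time suffices.

Our constants are large, and we make no claim of practical speed. The algorithm covers logistic networks with a single tied weight matrix, but the lower bound uses a logarithmic period and specially designed response functions. Whether the steady state of that narrower class can be sampled in polynomial time remains open. So does the extension to the unbounded exponential families considered by Nguyen and Jordan.
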